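# Sharp Rates of Convergence of Surrogate Solutions of Integral Equations by Feedforward Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Approximation of solutions of Fredholm integral equations by one-hidden-layer networks with arbitrary computational units is studied. An upper bound is proven which implies Kůrková's estimate of order $n^{-1/2}$, but needs neither a small parameter nor finite variational norms. The worst-case error is determined, up to absolute constants in the error and in the number of units, by the widths of the kernel and the errors of approximation of its sections by networks. For square integrable data, the optimal rates are achieved with one hidden layer serving all data and all parameters. For Gaussian kernels and perceptrons, the factor $2d$ in the earlier estimate is reduced to a constant multiple of $\min\{d^{1/4},\sqrt{\ln (n+1)}\}$.

**Keywords** Surrogate modelling · Fredholm integral equations · Feedforward networks · Model complexity · Tight rates of approximation

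## 1 Introduction

A surrogate model replaces a function which is expensive to evaluate by a simpler one, such as the input–output function of a neural network. When the function is given by an equation, one can ask in advance how many units of a given type are needed for a required accuracy. Solutions of Fredholm integral equations are natural candidates, since their explicit descriptions involve series of iterated integrals.

Gnecco, Kůrková and Sanguineti [1] estimated rates of approximation of these solutions by kernel networks. Kůrková [2] treated general dictionaries of units. Using the theorem of Maurey, Jones and Barron (see [3]), she obtained errors of order $n^{-1/2}$ for networks with $n$ units. Her theorem assumes that the parameter of the equation is small and that the sections $K(\cdot,y)$ of the kernel have uniformly bounded variations with respect to the dictionary.

Faster rates are known for functions of finite variation when the dictionary has small covering numbers or is smoothly parameterized [4–6]. Ranges of integral operators can also be approximated by fixed sets of sections of their kernels, with errors governed by singular values or widths; see Bach [7], the sharp bounds in [8, 9], stated there in the dual language of sampling, and Temlyakov [10]. These results concern networks built from the same units that appear in a representation of the target function. In surrogate modelling, the kernel is prescribed while the units are chosen. A single section may then require a large network, and its variation may be infinite.

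In this paper, we determine the worst-case rates in this general situation. Suppose that every section can be approximated within $e_m$ by a network with $m$ units, and that all sections lie within $\delta_k$ of one $k$-dimensional subspace. For $n$ a power of two, we show that the error is governed by

$$\Psi_n:=\sum_{mk=n}\frac{\min\{e_{m-1},\delta_{k-1}\}}{\sqrt k},\tag{1}$$

where $m,k$ run over positive integers. After normalization, $4n$ units always achieve the error $8\Psi_n$, while for some equations, $n/4$ units cannot achieve less than $\Psi_n/15$. The upper bound follows from an estimate which also contains the theorem from [2], including its constant.

Our proofs draw on two known ideas. Expansion into corrections weighted by square roots of their costs comes from multilevel Monte Carlo methods [11, 12]. Selection of vectors by the trace of a resolvent comes from Batson, Spielman and Srivastava [13]. We connect them by a selection lemma for vectors with unequal costs.

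Section 2 introduces a norm which takes sizes of subnetworks into account. Section 3 recalls Fredholm equations and the estimate from [2]. Upper bounds are proven in Sect. 4 and matching lower bounds in Sect. 5. Section 6 applies the results to perceptrons and Gaussian radial units, and Sect. 7 discusses their scope.

## 2 Approximation by Networks and Their Subnetworks

Let $\mu$ be the Lebesgue measure and let $X\subset\mathbb R^d$ satisfy $0<\mu(X)<\infty$. We write $\|\cdot\|$ for the norm of $\mathcal L^2(X)$, $\|\cdot\|_1$ for that of $\mathcal L^1(X)$, and $|\cdot|$ for the Euclidean norm. The $\mathcal L^2$-distance of $h$ from a set $A$ is denoted by $\|h-A\|$.

A *dictionary* is any nonempty set $G\subset\mathcal L^2(X)$. Networks with $n$ hidden units from $G$ compute the functions in

$$\operatorname{span}_nG:=\Big\{\sum_{i=1}^n w_ig_i \;\Big|\; w_i\in\mathbb R,\ g_i\in G\Big\},\qquad \operatorname{span}_0G:=\{0\}.$$

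For bounded $G$, let $s_G:=\sup_{g\in G}\|g\|$. The *$G$-variation* $\|h\|_G$ is the Minkowski functional of the closed convex hull of $G\cup-G$.

Variation charges each unit separately and so ignores cancellations among units. We shall charge whole subnetworks instead. For a positive integer $n$, define the *block variation*

$$\|h\|_{G;n}:=\inf\sum_j\sqrt{c_j}\,\|h_j\|.$$

The infimum is over finite decompositions $h=\sum_jh_j$ and positive integers $c_j$, called *costs*, such that for each $j$, either $h_j\in\operatorname{span}_{c_j}G$ or $c_j=n+1$.

**Proposition 1** *Block variation is a norm on $\mathcal L^2(X)$, and*

*(i) $\|h\|\le\|h\|_{G;n}\le\sqrt{n+1}\,\|h\|$;*

*(ii) $\|h\|_{G;n}\le\sqrt m\,\|h\|$ for $h$ in the closure of $\operatorname{span}_mG$;*

*(iii) $\|h\|_{G;n}\le s_G\|h\|_G$ when $G$ is bounded and $\|h\|_G$ is finite.*

**Proof** Homogeneity and subadditivity follow by scaling and joining decompositions. The triangle inequality and the decomposition with one term give (i), so the norm is continuous on $\mathcal L^2(X)$. The inequality (ii) holds on $\operatorname{span}_mG$ by definition and extends by continuity. Finally, the closed convex set $\{h\mid\|h\|_{G;n}\le s_G\}$ contains $G\cup-G$, which gives (iii). □

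As the norm is continuous, the triangle inequality for it also holds for $\mathcal L^2$-convergent series and Bochner integrals.

## 3 Fredholm Equations of the Second Kind

Given a kernel $K$, a parameter $\lambda\ne0$ and data $f$, we seek $\phi$ satisfying

$$\phi(x)-\lambda\int_XK(x,y)\phi(y)\,dy=f(x).\tag{2}$$

The functions $K_y:=K(\cdot,y)$ are the *sections* of $K$. Throughout, we assume only that $K$ is measurable and $\sup_{y\in X}\|K_y\|<\infty$. Then $T_Kw:=\int_Xw(y)K_y\,dy$ is a bounded operator from $\mathcal L^1(X)$ to $\mathcal L^2(X)\subset\mathcal L^1(X)$, and (2) reads $\phi-f=\lambda T_K\phi$. Put $\rho_K:=\int_X\sup_y|K(x,y)|\,dx$.

**Proposition 2** *If $1/\lambda$ is not an eigenvalue of $T_K$, then for $p=1,2$, the operator $I-\lambda T_K$ has an inverse on $\mathcal L^p(X)$ with a finite norm $\kappa_p(\lambda)$. If $|\lambda|\rho_K<1$, then $\kappa_1(\lambda)\le(1-|\lambda|\rho_K)^{-1}$.*

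**Proof** On $\mathcal L^2(X)$, the operator $T_K$ is Hilbert–Schmidt, so the Fredholm alternative gives a bounded inverse $R$. For $f\in\mathcal L^1(X)$, the function $f+\lambda RT_Kf$ solves (2) and depends boundedly on $f$. It is the only solution, because integrable solutions of the homogeneous equation belong to $\mathcal L^2(X)$. The last statement follows from $\|T_Kw\|_1\le\rho_K\|w\|_1$. □

The result to be improved is the following one [2, Theorem 4].

**Theorem 1** (Kůrková) *Let $X$ be compact, $K$ and $G$ be bounded, $c_{G,K}:=\sup_y\|K_y\|_G$ be finite, and $|\lambda|\rho_K<1$. Then for all $n\ge1$,*

$$\|\phi-f-\operatorname{span}_nG\|\le\frac{s_G\,c_{G,K}\,|\lambda|\,\|f\|_1}{(1-|\lambda|\rho_K)\sqrt n}.$$

A substantial improvement has to use other characteristics of $K$ and $G$. Indeed, take $X=[0,1]$, $K=1$, $f=1$, $0<\lambda<1$ and

$$G=\{a+\sqrt{1-a^2}\,\xi_i\mid i\ge1\},\qquad a=(1+\sqrt n)^{-1/2},$$

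where the $\xi_i$ are orthonormal with mean zero. Then $s_G=\rho_K=1$, $c_{G,K}=1/a$, $\phi-f=\lambda/(1-\lambda)$, and

$$\|1-\operatorname{span}_nG\|^2=\min_t\big((1-ta)^2+t^2(1-a^2)/n\big)=a^2.$$

So the error equals the bound in Theorem 1 multiplied by $\sqrt n/(1+\sqrt n)$.

## 4 Upper Bounds on Rates of Convergence

The characteristics that we use are

$$e_m(K,G):=\sup_y\|K_y-\operatorname{span}_mG\|,\qquad \delta_k(K):=\inf_{\dim L\le k}\ \sup_y\|K_y-L\|,$$

where $L$ runs over linear subspaces of $\mathcal L^2(X)$. Thus $\delta_k(K)$ is the Kolmogorov width of the set of sections. For nonnegative integers $m,k$, we further put

$$v_{m,n}:=\sup_y\inf_{a\in\operatorname{span}_mG}\big(\sqrt m\,\|K_y-a\|+\|K_y-a\|_{G;n}\big),$$

$$\varepsilon_n(K,G):=\inf_{mk\le n}\frac{\sqrt m\,\delta_k(K)+v_{m,n}}{\sqrt{n+1}-\sqrt{mk}}.\tag{3}$$

We first prove the selection lemma. Related selection results with equal costs appear in [9, 14], and a budget constraint appears in [15]. The inner products in (4) are, up to scaling, the ridge leverage scores used in [16]. We write $u\otimes u$ for the operator $x\mapsto\langle x,u\rangle u$.

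**Lemma 1** *Let $u_1,\dots,u_M$ be vectors in a Hilbert space, $c_1,\dots,c_M>0$, and $C=\sum_iu_i\otimes u_i$. For all $Z>0$ and $t\ge0$, there is $S\subseteq\{1,\dots,M\}$ such that*

$$\sum_{i\in S}c_i\le(Z+t)\sum_{i=1}^Mc_i\langle(I+tC)^{-1}u_i,u_i\rangle\tag{4}$$

*and for all $x\in\mathbb R^M$,*

$$\Big\|\sum_ix_iu_i-\operatorname{span}\{u_i\mid i\in S\}\Big\|\le\frac{|x|}{\sqrt Z}.\tag{5}$$

**Proof** We work in the span of all the $u_i$. Let $H_S$ be the orthogonal complement of $\{u_i\mid i\in S\}$, $Q_S$ the orthogonal projection onto $H_S$, and $C_S=Q_SCQ_S$. Then (5) is equivalent to $\|C_S\|\le1/Z$.

Fix $0<Z'<Z$. Call a pair $(S,z)$ *feasible* if $-t\le z\le Z'$ and $z\|C_S\|<1$. With $D=\sum_ic_i\,u_i\otimes u_i$, define for feasible pairs

$$R_{S,z}=(I-zC_S)^{-1}Q_S,\qquad F(S,z)=\sum_{i\in S}c_i+(Z-z)\operatorname{tr}(DR_{S,z}).$$

The right-hand side of (4) is $F(\emptyset,-t)$. Since

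$$\operatorname{tr}(DR_{S,z})\ge\frac{(\min_ic_i)\,\|C_S\|}{1-z\|C_S\|},$$

$F$ tends to infinity when $z\|C_S\|\to1$. So $F$ attains its minimum over feasible pairs. Choose a minimizer $(S,z)$ with $S$ of the largest cardinality, and write $R=R_{S,z}$. Then $\sum_{i\in S}c_i\le F(S,z)\le F(\emptyset,-t)$, which is (4).

We claim that $\|C_S\|<1/Z'$. This is clear if $H_S=\{0\}$. Otherwise, there are indices $i$ with $Q_Su_i\ne0$. For each of them, $(S\cup\{i\},z)$ is feasible and

$$R_{S\cup\{i\},z}=R-\frac{Ru_i\otimes Ru_i}{\langle Ru_i,u_i\rangle}.\tag{6}$$

To check (6), note that $Rx$ is the unique element of $H_S$ with $\langle(I-zC)Rx,v\rangle=\langle x,v\rangle$ for all $v\in H_S$. The right-hand side of (6) maps into $H_S\cap u_i^\perp$ and satisfies the same identity for $v$ in that subspace.

By the choice of $S$, we have $F(S\cup\{i\},z)>F(S,z)$. By (6), this means that

$$(Z-z)\langle DRu_i,Ru_i\rangle<c_i\langle Ru_i,u_i\rangle.$$

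For the remaining indices, both sides vanish. Summing over $i$ gives

$$(Z-z)\operatorname{tr}(DRCR)<\operatorname{tr}(DR).$$

As $\partial_zR_{S,z}=RCR$, this says that $\partial_zF(S,z)<0$. Minimality forces $z=Z'$, and feasibility gives the claim. Now let $Z'\to Z$ and use the fact that there are finitely many sets $S$. □

The next theorem is our main estimate.

**Theorem 2** *Let $G$ be any dictionary and $n$ a positive integer.*

*(i) For every $\lambda\neq0$ and $f\in\mathcal L^1(X)$, every solution $\phi\in\mathcal L^1(X)$ of (2) satisfies*

$$\|\phi-f-\operatorname{span}_nG\|\le|\lambda|\,\varepsilon_n(K,G)\,\|\phi\|_1.$$

*(ii) For every $\varepsilon>\varepsilon_n(K,G)$, there are $g_1,\dots,g_n\in G$ such that for all $\lambda\neq0$ and all $f\in\mathcal L^2(X)$, every solution $\phi$ of (2) satisfies*

$$\|\phi-f-\operatorname{span}\{g_1,\dots,g_n\}\|\le|\lambda|\,\varepsilon\sqrt{\mu(X)}\,\|\phi\|.$$

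*If $1/\lambda$ is not an eigenvalue of $T_K$, then $\|\phi\|_1$ and $\|\phi\|$ can be replaced by $\kappa_1(\lambda)\|f\|_1$ and $\kappa_2(\lambda)\|f\|$, respectively.*

**Proof** Let $\nu$ be an absolutely continuous probability measure on $X$ and $\varepsilon>\varepsilon_n(K,G)$. We shall find a space $V$ spanned by $n$ elements of $G$ such that

$$\Big\|\int_Xw(y)K_y\,d\nu(y)-V\Big\|\le\varepsilon\|w\|_{\mathcal L^2(\nu)}\quad\text{for all }w\in\mathcal L^2(\nu).\tag{7}$$

For $\phi\neq0$, (i) follows by taking $d\nu=|\phi|\,dy/\|\phi\|_1$ and $w=\lambda\|\phi\|_1\operatorname{sgn}\phi$, and letting $\varepsilon$ decrease to $\varepsilon_n(K,G)$. Statement (ii) follows by taking $\nu=\mu/\mu(X)$ and $w=\lambda\mu(X)\phi$.

By (3), there are $m,k$ with $mk\le n$, a number $B>\sqrt m\,\delta_k(K)+v_{m,n}$, and $Z>0$ such that

$$\frac{B}{\sqrt{n+1}-\sqrt{mk}}<\frac1{\sqrt Z}<\varepsilon.\tag{8}$$

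Put $\eta=\varepsilon-Z^{-1/2}$.

*Discretization.* Take a sequence $(K_{y_i})$ dense in the set of sections. Partition $X$ into measurable sets $X_1,\dots,X_M$ according to which of $K_{y_1},\dots,K_{y_M}$ is nearest to $K_y$. By dominated convergence, for $M$ large,

$$\sum_i\int_{X_i}\|K_y-K_{y_i}\|^2\,d\nu\le\eta^2.$$

Write $\nu_i=\nu(X_i)$ and discard indices with $\nu_i=0$. Given $\|w\|_{\mathcal L^2(\nu)}\le1$, put $x_i=\nu_i^{-1/2}\int_{X_i}w\,d\nu$. By the Cauchy–Schwarz inequality, $|x|\le1$ and the integral in (7) is within $\eta$ of $\sum_ix_i\sqrt{\nu_i}K_{y_i}$.

*Decomposition.* By the choice of $B$ and the inequality $\|a-L\|\le\|K_y-a\|+\|K_y-L\|$, there are a subspace $L$ with $\dim L\le k$ and decompositions

$$K_{y_i}=h_{i0}+\sum_{j\ge1}h_{ij}$$

with the following properties. The term $h_{i0}$ belongs to $\operatorname{span}_mG$, the other terms have costs $c_{ij}$ as in the definition of block variation, and the numbers

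$$\gamma_{i0}=\sqrt m\,\|h_{i0}-L\|,\qquad\gamma_{ij}=\sqrt{c_{ij}}\,\|h_{ij}\|\quad(j\ge1)$$

satisfy $\sum_{j\ge0}\gamma_{ij}<B$. Choose $\theta_{ij}>0$ with $\sum_j\theta_{ij}=1$ and $\gamma_{ij}\le B\theta_{ij}$. Set $u_{ij}=\sqrt{\nu_i/\theta_{ij}}\,h_{ij}$ and $c_{i0}=m$. When $m=0$, the vectors $u_{i0}$ vanish and are omitted. Then

$$\sum_ix_i\sqrt{\nu_i}K_{y_i}=\sum_{i,j}x_i\sqrt{\theta_{ij}}\,u_{ij},\qquad\sum_{i,j}x_i^2\theta_{ij}\le1,\tag{9}$$

$$m\sum_i\|u_{i0}-L\|^2+\sum_i\sum_{j\ge1}c_{ij}\|u_{ij}\|^2=\sum_{i,j}\frac{\nu_i\gamma_{ij}^2}{\theta_{ij}}\le B^2.\tag{10}$$

*Selection.* Apply Lemma 1 to the vectors $u_{ij}$ with costs $c_{ij}$. If $mk=0$, take $t=0$. By (4) and (10), the total selected cost is at most $ZB^2$.

If $mk>0$, take $t=\sqrt{mkZ}/B$ and put $C_0=\sum_iu_{i0}\otimes u_{i0}$. In the order of self-adjoint operators, $(I+tC)^{-1}\le(I+tC_0)^{-1}\le I$. Moreover, $C_0(I+tC_0)^{-1}$ is bounded above both by $I/t$ and by $C_0$. Taking its trace over $L$ and $L^\perp$ separately gives

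$$\sum_i\langle(I+tC)^{-1}u_{i0},u_{i0}\rangle\le\frac kt+\sum_i\|u_{i0}-L\|^2.$$

By (4) and (10), the total selected cost is at most

$$(Z+t)\Big(\frac{mk}t+B^2\Big)=\big(\sqrt{mk}+B\sqrt Z\big)^2.$$

In both cases, (8) shows that the total cost is less than $n+1$. As it is an integer, it is at most $n$. In particular, no vector of cost $n+1$ is selected. So all selected vectors lie in a space $V$ spanned by $n$ elements of $G$, and $V$ does not depend on $w$. By (5) and (9), the left-hand side of (7) is at most $Z^{-1/2}+\eta=\varepsilon$ when $\|w\|_{\mathcal L^2(\nu)}\le1$. □

The choice $m=0$ in (3), together with Proposition 1(iii), gives

$$\varepsilon_n(K,G)\le\frac{\sup_y\|K_y\|_{G;n}}{\sqrt{n+1}}\le\frac{s_G\,c_{G,K}}{\sqrt{n+1}}.\tag{11}$$

Thus Theorem 2(i) and Proposition 2 imply Theorem 1.

With the units from (ii), output weights can be found without training. Let $P$ be the orthogonal projection onto their span. The standard projection equation $\phi_n=f+\lambda PT_K\phi_n$ is a linear system of order at most $n$. Suppose that $|\lambda|\kappa_2(\lambda)\varepsilon\sqrt{\mu(X)}\le1/2$. Since $\|(I-P)T_K\|\le\varepsilon\sqrt{\mu(X)}$, the operator $I-\lambda PT_K$ has an inverse of norm at most $2\kappa_2(\lambda)$. The identity $(I-\lambda PT_K)(\phi-\phi_n)=\lambda(I-P)T_K\phi$ then bounds $\|\phi-\phi_n\|$ by $2\kappa_2(\lambda)$ times the estimate in (ii).

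We now bound (3) by (1). Let $(e_j)_{j\ge0}$ and $(\delta_j)_{j\ge0}$ be nonincreasing nonnegative sequences with $e_0=\delta_0$. We say that they *dominate* $(K,G)$ if $e_j(K,G)\le e_j$ and $\delta_j(K)\le\delta_j$ for all $j$. Note that $e_0(K,G)=\delta_0(K)$ always holds.

**Theorem 3** *If $(e_j),(\delta_j)$ dominate $(K,G)$ and $n=2^N$, then $\varepsilon_{4n}(K,G)\le8\Psi_n$. In particular, every solution of (2) satisfies*

$$\|\phi-f-\operatorname{span}_{4n}G\|\le8\,|\lambda|\,\Psi_n\,\|\phi\|_1.$$

**Proof** For $0\le i\le N$, put $E_i=e_{2^i-1}$ and $\Delta_i=\delta_{2^{N-i}-1}$. The first sequence is nonincreasing, the second is nondecreasing, and $E_N\le\Delta_N$. Let $q$ be the least index with $E_q\le\Delta_q$. Then $\Psi_n=\Psi'+\Psi''$, where

$$\Psi'=\sum_{i<q}2^{(i-N)/2}\Delta_i,\qquad\Psi''=\sum_{i=q}^N2^{(i-N)/2}E_i.\tag{12}$$

Put $m=2^q-1$. If $q>0$, put $k=2^{N-q+1}-1$, so that $\delta_k=\Delta_{q-1}$. If $q=0$, put $k=0$. In both cases, $mk\le2n$ and $\sqrt m\,\delta_k\le\sqrt{2n}\,\Psi'$.

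Given $y$ and $\eta>0$, choose $a_i\in\operatorname{span}_{2^i-1}G$ with $\|K_y-a_i\|\le E_i+\eta$, and write

$$K_y-a_q=\sum_{i=q}^{N-1}(a_{i+1}-a_i)+(K_y-a_N).$$

The $i$-th difference uses at most $3\cdot2^i$ units and has norm at most $2(E_i+\eta)$. Give the last term the cost $4n+1\le5n$. Letting $\eta\to0$, we get

$$v_{m,4n}\le2^{q/2}E_q+2\sqrt3\sum_{i=q}^N2^{i/2}E_i\le(1+2\sqrt3)\sqrt n\,\Psi''.$$

Since $\sqrt{4n+1}-\sqrt{mk}\ge(2-\sqrt2)\sqrt n$, it follows that

$$\varepsilon_{4n}(K,G)\le\frac{1+2\sqrt3}{2-\sqrt2}\,\Psi_n\le8\Psi_n.\qquad\square$$

## 5 Tightness of the Upper Bounds

Theorem 3 is tight for every pair of sequences, with no regularity assumption on their decay. The lower bound allows the units to depend on the data and places no restriction on output weights.

**Theorem 4** *Let $X=[0,1]$ and $G=\{\sqrt2\cos(\pi jx)\mid j\ge1\}$. Let $(e_j),(\delta_j)$ be nonincreasing nonnegative sequences with $e_0=\delta_0$, and let $n=2^N\ge4$. Then there is a bounded kernel $K$ such that these sequences dominate $(K,G)$ and, for every $\lambda\ne0$, the solution $\phi=1$ of (2) with the continuous data $f=1-\lambda T_K1$ satisfies*

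$$\|\phi-f-\operatorname{span}_{n/4}G\|\ge\tfrac1{15}\,|\lambda|\,\Psi_n\,\|\phi\|_1.$$

**Proof** As $G$ is orthonormal, a best approximation with $n/4$ units keeps the $n/4$ largest coefficients.

We build kernels from finitely many levels $l$, each having an amplitude $t_l\ge0$ and positive integers $s_l,k_l$. For $1\le j\le k_l$, let $\xi_{l,j}$ be $s_l^{-1/2}$ times a sum of $s_l$ elements of $G$, with no element used twice in the whole construction. Define

$$K_y=\sum_lt_l\,\xi_{l,j_l(y)},\qquad j_l(y)=\max\{1,\lceil k_ly\rceil\}.$$

The sections span a space of dimension at most $\sum_lk_l$. For each $l$, the function $T_K1$ has $k_ls_l$ coefficients equal to $t_l/(k_l\sqrt{s_l})$.

*First kernel.* Let $\Lambda$ be the largest term in (1), attained at $(m,k)$. Use one level, with $s_1=m$, $k_1=k$ and $t_1=\min\{e_{m-1},\delta_{k-1}\}$. The sections have norm $t_1$, belong to $\operatorname{span}_mG$, and span a space of dimension at most $k$. So domination holds. The function $T_K1$ has $n$ coefficients equal to $\Lambda/\sqrt n$, and hence

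$$\|T_K1-\operatorname{span}_{n/4}G\|=\tfrac{\sqrt3}2\Lambda.\tag{13}$$

*Second kernel.* In the notation of (12), put $\Psi^*=\sum_{i=q}^{N-3}2^{(i-N)/2}E_i$. This kernel is needed only if $\Psi^*>0$. Let $t_l=E_l-E_{l+1}$ for $q\le l<N-3$ and $t_{N-3}=E_{N-3}$. Put

$$s_l=\lceil2^{l-1}\rceil,\qquad A=\sum_{l=q}^{N-3}\sqrt{s_l}\,t_l,\qquad k_l=\Big\lfloor\frac{n\,t_l}{2A\sqrt{s_l}}\Big\rfloor,$$

and use the levels with $k_l\ge1$. Note that $s_0+\dots+s_l=2^l$.

The sections have norms at most $\sum_lt_l\le E_q\le\Delta_q$, and $\sum_lk_l\le n/(2s_q)\le2^{N-q}$. Thus $\delta_j(K)\le\delta_j$ for all $j$, and $e_0(K,G)\le e_0$. If $2^{i-1}\le j<2^i$ with $i\ge1$, then $j$ units represent all levels $l<i$ of a section exactly. The remaining levels have total norm at most $\sum_{l\ge i}t_l\le e_{2^i-1}\le e_j$. So domination holds again.

All nonzero coefficients of $T_K1$ are at least $2A/n$. Their number is

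$$\sum_lk_ls_l\ge\frac n2-\sum_{l\le N-3}s_l\ge\frac{3n}8.$$

At least $n/8$ of them remain after $n/4$ are removed. Also,

$$\sqrt n\,\Psi^*=\sum_{l=q}^{N-3}t_l\sum_{i=q}^l2^{i/2}\le(2+\sqrt2)\sqrt2\,A.$$

Consequently,

$$\|T_K1-\operatorname{span}_{n/4}G\|\ge\frac A{\sqrt{2n}}\ge\frac{\Psi^*}{4+2\sqrt2}.\tag{14}$$

*Conclusion.* Since $(\Delta_i)$ is nondecreasing, summing a geometric series gives $\Psi'\le(2+\sqrt2)\Lambda$. Also $\Psi''\le\Psi^*+3\Lambda$. Let $\mathcal E$ be the larger of the errors of the kernels constructed. By (13) and (14),

$$\Psi_n\le(5+\sqrt2)\Lambda+\Psi^*\le\Big(\frac{2(5+\sqrt2)}{\sqrt3}+4+2\sqrt2\Big)\mathcal E\le15\,\mathcal E.$$

It remains to note that $\phi-f=\lambda T_K1$. □

When $|\lambda|\rho_K\le1/3$, these equations satisfy all assumptions of Theorem 1, and $\|f\|_1/(1-|\lambda|\rho_K)\le2\|\phi\|_1$. So the bounds also match when expressed in terms of the data. As $\|\phi\|=1$, the lower bound applies equally to the setting of Theorem 2(ii).

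For sequences decreasing as powers, the rates are explicit.

**Corollary 1** *Let $\alpha>0$ and $\beta\ge0$. Consider all equations and dictionaries with $e_{m-1}(K,G)\le m^{-\alpha}$ and $\delta_{k-1}(K)\le k^{-\beta}$ for all $m,k\ge1$. For $n\ge2$, the supremum of $\|\phi-f-\operatorname{span}_nG\|/(|\lambda|\|\phi\|_1)$ is bounded above and below, with positive constants depending only on $\alpha$ and $\beta$, by*

$$\begin{cases}n^{-\alpha}&\text{if }\alpha<1/2,\\ n^{-1/2}\ln n&\text{if }\alpha=1/2,\\ n^{-\alpha(\beta+1/2)/(\alpha+\beta)}&\text{if }\alpha>1/2.\end{cases}$$

**Proof** By Theorems 3 and 4 and monotonicity of the error in $n$, it suffices to estimate (1). Its terms are $\min\{m^{1/2-\alpha}n^{-1/2},k^{-\beta-1/2}\}$.

For $\alpha<1/2$, the first entries sum to $O(n^{-\alpha})$, and the term with $k=1$ equals $n^{-\alpha}$. For $\alpha=1/2$, all terms are at most $n^{-1/2}$, with equality when $k\le n^{1/(2\beta+1)}$. For $\alpha>1/2$, the two entries agree at $k=n^{\alpha/(\alpha+\beta)}$, and the terms decrease geometrically on both sides of this value. □

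For $\alpha>1/2$ and $\beta>0$, the exponent exceeds $1/2$. It also exceeds what is obtained by first approximating the solution by $k$ sections and then substituting a network with $n/k$ units for each of them. Even with bounded sums of absolute weights, the triangle inequality then gives only $k^{-\beta-1/2}+(n/k)^{-\alpha}$, and hence the exponent $\alpha(\beta+1/2)/(\alpha+\beta+1/2)$.

For $\alpha<1/2$, we obtain a necessary and sufficient condition for each individual equation.

**Corollary 2** *Let $0<\alpha<1/2$ and let $1/\lambda$ not be an eigenvalue of $T_K$. Then $\|\phi-f-\operatorname{span}_nG\|=O(n^{-\alpha})$ uniformly over $\|f\|_1\le1$ if and only if $\|K_y-\operatorname{span}_nG\|=O(n^{-\alpha})$ uniformly over $y$ outside a null set.*

**Proof** For sufficiency, set $K_y=0$ on the null set and apply Corollary 1 with $\beta=0$ to a rescaled kernel, together with Proposition 2.

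For necessity, separability of $\mathcal L^2(X)$ implies that for almost every $y$, all the sets $Y_\eta=\{y'\mid\|K_{y'}-K_y\|<\eta\}$, $\eta>0$, have positive measure. The function $\phi=1_{Y_\eta}/\mu(Y_\eta)$ solves (2) with $f=\phi-\lambda T_K\phi$. Here $\|f\|_1$ is bounded independently of $y$ and $\eta$, and $\|\phi-f-\lambda K_y\|\le|\lambda|\eta$. Let $\eta\to0$. □

## 6 Perceptrons and Gaussian Radial Units

We illustrate the results on the kernels

$$K(x,y)=\int_{(0,\infty)}\exp(-b|x-y|^2)\,d\tau(b),\tag{15}$$

where $\tau$ is a probability measure. They include Gaussian, Laplace and inverse multiquadric kernels of all widths.

Let $\sigma$ be bounded and measurable, with limits $0$ at $-\infty$ and $1$ at $+\infty$. Denote by $P^\sigma$ the dictionary of perceptrons $\sigma(\langle v,\cdot\rangle+c)$ on $X$. Denote by $G^{\rm rad}$ the dictionary of Gaussian units $\exp(-b|\cdot-y|^2)$ with $b>0$ and $y\in X$.

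For a Gaussian kernel, [2] gives the rate $n^{-1/2}$ for Gaussian units and, using a bound on variation from [17], the rate $2d\,n^{-1/2}$ for perceptrons. Our gain for perceptrons rests on the next lemma, in which only the square root of the total variation appears. A similar saving for oscillating ridge functions is known in spectral Barron spaces [18].

**Lemma 2** *Let $\psi:\mathbb R\to[-1,1]$ be continuous, tend to $0$ at $-\infty$, and have total variation at most $W$. Then for all $v\ne0$, $c\in\mathbb R$ and $n\ge1$,*

$$\|\psi(\langle v,\cdot\rangle+c)\|_{P^\sigma;n}\le9\sqrt{\mu(X)W}.$$

**Proof** Put $\psi_0=0$. For $j\ge1$, let $\psi_j$ be the step function which starts at $0$ and is reset to the current value of $\psi$ whenever their difference reaches $2^{-j}$ in absolute value. It has at most $2^jW$ jumps, and $|\psi-\psi_j|\le2^{-j}$.

So $\psi_j-\psi_{j-1}$ is bounded by $3\cdot2^{-j}$ and is a combination of at most $\frac32 2^jW$ indicators of half-lines. Indicators of half-spaces are $\mathcal L^2(X)$-limits of perceptrons. By Proposition 1(ii), the block variation is at most

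$$\sum_{j\ge1}3\cdot2^{-j}\sqrt{\tfrac32\,2^jW\mu(X)}\le9\sqrt{\mu(X)W}.\qquad\square$$

**Corollary 3** *For every kernel (15), every $\lambda\ne0$, every solution $\phi$ of (2) and every $n\ge1$,*

$$\|\phi-f-\operatorname{span}_nP^\sigma\|\le27\,|\lambda|\,\|\phi\|_1\sqrt{\mu(X)}\;\frac{\min\{d^{1/4},\sqrt{\ln(n+1)}\}}{\sqrt{n+1}},\tag{16}$$

$$\|\phi-f-\operatorname{span}_nG^{\rm rad}\|\le c_0\,|\lambda|\,\|\phi\|_1\sqrt{\mu(X)}\;n^{-2/3},\tag{17}$$

*where $c_0$ is an absolute constant. For a Gaussian kernel, $c_0n^{-2/3}$ can be replaced by $4/(n+1)$.*

**Proof** To prove (16), by (11) and the triangle inequality for integrals, it suffices to bound the block variation of a single Gaussian. Write it as $\exp(-|z|^2/2)$ with $z=\sqrt{2b}\,(x-y)$. For a standard normal vector $\omega$ in $\mathbb R^d$,

$$\exp(-|z|^2/2)=\mathbb E\cos\langle\omega,z\rangle.$$

*The logarithmic bound.* Put $\ell=2\ln(n+1)$ and $U=\langle\omega,z\rangle$. Let $U'$ be an independent centered normal variable of variance $\ell$, and define

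$$\chi(t)=\mathbb P(|t+U'|\le\ell),\qquad\psi(t)=\chi(t)\cos t.$$

The function $\chi$ has integral $2\ell$ and total variation at most $2$. So $\psi$ has total variation at most $2\ell+2$. Moreover, $\mathbb E\psi(U)=\mathbb E\big[1_{\{|U+U'|\le\ell\}}\cos U\big]$. We claim that for all $z$,

$$|\mathbb E\psi(U)-\exp(-|z|^2/2)|\le2\exp(-\ell/4)=\frac2{\sqrt{n+1}}.\tag{18}$$

If $|z|^2\le\ell$, the left-hand side is at most $\mathbb P(|U+U'|>\ell)$. As $U+U'$ has variance at most $2\ell$, the Gaussian tail bound gives (18).

If $|z|^2>\ell$, then conditionally on $U+U'$, the variable $U$ is normal with variance $\ell|z|^2/(\ell+|z|^2)\ge\ell/2$. So the conditional expectation of $\cos U$ is at most $\exp(-\ell/4)$ in absolute value. Since also $\exp(-|z|^2/2)\le\exp(-\ell/4)$, (18) follows.

Apply Lemma 2 to each ridge function $\psi(\langle\omega,z\rangle)$ of $x$, and Proposition 1(i) to the remainder in (18). The block variation of the Gaussian is then at most

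$$\sqrt{\mu(X)}\,\big(9\sqrt{2\ell+2}+2\big)\le27\sqrt{\mu(X)\ln(n+1)}.$$

*The bound $d^{1/4}$.* Now put $\psi(t)=\mathbb E\cos(|\omega|t)$, which tends to $0$ at infinity by the Riemann–Lebesgue lemma. The length and direction of $\omega$ are independent, so $\exp(-|z|^2/2)=\mathbb E\psi(\langle\omega/|\omega|,z\rangle)$. Also,

$$\psi'(t)=-\mathbb E|\omega|\int_0^\infty p(r)\sin(rt)\,dr,$$

where $p$ is the probability density on $(0,\infty)$ proportional to $r^d\exp(-r^2/2)$.

We have $p'=(d/r-r)p$. Under the density proportional to $p^2$, the variable $r^2$ has the gamma distribution with shape $d+\frac12$ and scale $1$. Hence

$$\frac{\int(p')^2}{\int p^2}=\frac{d^2}{d-1/2}-2d+d+\frac12=1+\frac1{4d-2}\le\frac32.$$

As $p$ vanishes at $0$ and $\infty$,

$$(\sup p)^2\le\int|pp'|\le\sqrt{3/2}\int p^2\le\sqrt{3/2}\,\sup p.$$

Thus $\int p^2\le\sup p\le\sqrt{3/2}$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

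$$\Big(\int_{\mathbb R}|\psi'|\Big)^2\le\pi\int_{\mathbb R}(1+t^2)\psi'(t)^2\,dt=\pi^2(\mathbb E|\omega|)^2\int_0^\infty\big(p^2+(p')^2\big)\le31\,d.$$

Lemma 2 bounds the block variation by $9(31d)^{1/4}\sqrt{\mu(X)}\le27d^{1/4}\sqrt{\mu(X)}$. This proves (16).

*Gaussian units.* The kernel (15) is continuous and positive semidefinite, with $K(x,x)=1$. So $K(x,y)=\langle\Gamma(x),\Gamma(y)\rangle$ for a continuous map $\Gamma$ into the unit sphere of a separable Hilbert space. The operator $J:u\mapsto\langle\Gamma(\cdot),u\rangle$ into $\mathcal L^2(X)$ has Hilbert–Schmidt norm $\sqrt{\mu(X)}$, and $K_y=J\Gamma(y)$. Therefore $\delta_{k-1}(K)$ is at most the $k$-th singular value of $J$, and so at most $\sqrt{\mu(X)/k}$.

Next, replace $\tau$ by equal masses at its quantiles of orders $(2j-1)/(2m)$, $j=1,\dots,m$. The distribution function changes by at most $1/(2m)$. The integrand in (15) is monotone in $b$ with values in $[0,1]$, so integration by parts shows that $K$ changes by at most $1/(2m)$ as well. Together with $|K|\le1$, this gives $e_{m-1}(K,G^{\rm rad})\le\sqrt{\mu(X)}/m$ for all $m\ge1$. Corollary 1 with $\alpha=1$ and $\beta=1/2$, applied to $K/\sqrt{\mu(X)}$, yields (17).

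For a Gaussian kernel, $v_{1,n}=0$. Taking $m=1$ and $k=\lfloor(n+1)/4\rfloor$ in (3) gives $\varepsilon_n(K,G^{\rm rad})\le4\sqrt{\mu(X)}/(n+1)$. □

In the last case, the units are sections of the kernel, and the order $1/n$ can also be deduced from [8, 9].

For fixed $|\lambda|\|\phi\|_1\sqrt{\mu(X)}$, estimate (16) shows that accuracy $\varepsilon$ is achieved by $O(\varepsilon^{-2}\min\{\sqrt d,\ln(1/\varepsilon)\})$ perceptrons, compared with $O(\varepsilon^{-2}d^2)$ from [2]. This number is bounded independently of the dimension, the diameter of the domain and the width of the kernel.

## 7 Discussion

We replaced the variational estimate from [2] by a bound which holds for arbitrary dictionaries and for all parameters for which the equation is solvable. In the worst case, accuracy is determined by how well networks approximate single sections of the kernel and how close all sections lie to low-dimensional subspaces. Formula (1) describes the combined effect of these two properties up to absolute constants. For square integrable data, adapting hidden units to the data does not improve the worst-case order over these classes.

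The lower bound concerns classes of equations, and its extremal kernel depends on $n$. It does not show that (16) or (17) is optimal for the particular kernels (15). We leave open whether the logarithm in (16) can be removed uniformly in $d$, and whether the units in Theorem 2 can be selected efficiently.
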